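# The Cost of a Common Price in Bandit Targeted Marketing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the targeted marketing problem of Huh, Vitercik and Kandasamy, a firm repeatedly posts one price for $n$ markets, chooses a marketing expenditure for each, and observes noisy sales. Under both of their demand models, the optimal regret has the same exponent in the horizon $T$ whether or not the firm may price the markets separately. We ask whether this remains true when revenue is concave in the price, and show that it does not. With one market, or with separate prices, the minimax regret is $\widetilde\Theta(nT^{2/3})$. With a common price and any $n\ge2$, it is $\widetilde\Theta(nT^{5/7})$. The upper bounds hold for adversarial demands and come from efficient algorithms, and the lower bounds hold for stationary demands.

We also treat a firm that chooses among $M$ marketing alternatives per market. Regret $\widetilde O(nM^{2/5}T^{3/5})$ is achievable, but any bound of order $\sqrt T$ must grow exponentially with $n$.

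## 1 Introduction

How fast a seller can learn a good price depends on the shape of the demand curve. If demand is only known to fall with the price, the optimal regret over $T$ rounds is about $T^{2/3}$ [9]. If revenue is concave in the price, as it is for linear or concave demand, the regret drops to about $\sqrt T$, even when demand changes arbitrarily over time [6, 7].

Huh, Vitercik and Kandasamy [8] added advertising to this problem. Their firm serves $n$ markets at a common price and decides how much to spend on marketing in each. They obtain regret $\widetilde O(nT^{3/4})$ for monotonic demands and $\widetilde O(nT^{2/3})$ when demand is concave in the expenditure. Both exponents are optimal already for one market. As they point out, the common price then leads to essentially the same regret as separate prices.

Their analysis does not consider concavity in the price. With one market, this case mirrors theirs: discretize the expenditure, and solve a concave problem in the price for each value. With several markets the symmetry breaks, because the concave variable is now the shared one. Fixing the expenditures gives exponentially many concave problems, while fixing the price discards the concavity. This raises our question:

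> *If revenue is concave in the price, is a common price harder to learn than separate prices, and by how much?*

**Variant.** We ask the same question about the profit-maximizing A/B tests of [8], where each market receives one of $M$ marketing alternatives.

### 1.1 Our contributions

Call demands *price-concave* if they are monotonic and their revenue is concave in the price. No smoothness is assumed.

1. For a common price, we give an efficient algorithm with regret $O(nT^{5/7}\log^{3/2}T)$ (Theorem 1). The best earlier bound we know for this class is $\widetilde O(nT^{3/4})$ [8].
2. For every $n\ge2$, we prove a lower bound that matches in both $n$ and $T$ up to logarithms (Theorem 2). The exponent $5/7$ appears with two markets even when the second is noiseless and known to the firm.
3. For separate prices, the minimax regret is $\widetilde\Theta(nT^{2/3})$. Assuming concavity in the expenditure as well does not lower it (Theorems 3 and 4).
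4. For A/B tests with a common price, we obtain regret $\widetilde O\big(n\min\{M^{2/5}T^{3/5},\sqrt{M^nT}\}\big)$. This is tight for two markets, and for any $n$ once $T$ is large. Separate prices allow $\widetilde O(n\sqrt{MT})$ (Theorem 5).

| Demands | Separate prices, or $n=1$ | Common price, $n\ge2$ | Reference |
|---|---|---|---|
| Monotonic | $3/4$ | $3/4$ | [8] |
| Cost-concave | $2/3$ | $2/3$ | [8] |
| Price-concave | $2/3$ | $\mathbf{5/7}$ | Theorems 1–4 |
| Cost- and price-concave | $2/3$ | $2/3$ | Theorem 4, with the upper bound of [8] |

*Table 1: The exponent of $T$ in the minimax regret.*

**Key challenges and insights.** A concave curve can be approximated within $\epsilon$ by about $\epsilon^{-1/2}$ linear pieces. But the right pieces depend on the curve, which is unknown and differs across markets, expenditures and rounds. A fixed grid of $\epsilon^{-1/2}$ prices can lose order $\sqrt\epsilon$ per round when the optimum lies at a kink. We instead choose the pieces from the algorithm's own sampling distribution. The approximation is then accurate only on average, so we make sure that it never underestimates the profit of any action.

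**Upper bound overview.** We cut the prices into about $r$ short blocks of small probability. To evaluate a price $p$, we fit a least-squares line to the prices of its block that are *at most* $p$. Concavity forces this line to lie above the true profit at $p$. The average excess is $\widetilde O(r^{-2})$, and the variance is that of a bandit with $\widetilde O(r)$ arms per expenditure level.

**Lower bound overview.** When advertising has a square-root response, a market's optimized profit is convex in the price. This convexity can cancel the concavity of a second market, so that a whole interval of prices is optimal. The second market still has enough curvature to hide a bump of height $\epsilon$ and width $\sqrt\epsilon$, at any of $1/\epsilon$ expenditure levels. Searching these $\epsilon^{-3/2}$ places takes $T\approx\epsilon^{-7/2}$ rounds, which gives regret $\epsilon T\approx T^{5/7}$.

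### 1.2 Related work

**Pricing and marketing.** The closest work is [8], whose model we use unchanged. It extends the posted-price problem of Kleinberg and Leighton [9]. Wang, Chen and Simchi-Levi [14] use local polynomial fits to get regret $\widetilde O(T^{3/5})$ for one stationary, twice differentiable revenue curve. Xu et al. [16] learn a uniform price jointly with inventories, and obtain $\widetilde O(\sqrt T)$ regret under stationary linear demand. Agrawal, Feng and Tang [1] model advertising as the disclosure of information about quality.

**Convex bandits.** Regret $\widetilde O(\sqrt T)$ is attainable for concave rewards in one dimension [6], and for jointly concave rewards in any fixed dimension [5, 7]. Our profit is not jointly concave. Optimistic surrogates are a standard tool in this area [10], and Section 4 uses the kernel of Bubeck, Lee and Eldan [7], as [8] does.

**Borrowed techniques.** Our weight update is entropic mirror descent for semi-bandits [2], with a bonus in the spirit of [3, 8]. The determinant argument comes from online regression [4, 13]. The factor $n$ in Theorem 2 uses moment matching [11, 15], with priors that resemble Špalek's dual polynomial for OR [12]. The construction in Appendix B was suggested by the sawtooth expansion of $x^2$ used in [17].

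## 2 Problem setting

**Notation.** Let $[n]=\{1,\dots,n\}$ and $\langle q,f\rangle=\sum_xq(x)f(x)$. We write $\mathbb E_t$ for expectation given everything before round $t$. The horizon $T\ge2$ is known. Implied constants are absolute, and tildes hide powers of $\log(nT)$.

**Problem setting.** In round $t$, the firm picks a price $p_t\in[0,1]$ and marketing costs $c_{t,1},\dots,c_{t,n}\in[0,1]$. It then sees demands $d_{t,1},\dots,d_{t,n}\in[0,1]$. An oblivious adversary fixes their joint law for every round and action. The mean of $d_{t,i}$ is a function $\bar d_{t,i}(c_{t,i},p_t)$ of the price and that market's cost alone. An environment is *stationary* if these laws do not depend on $t$.

**Regret.** The realized and expected profits of market $i$ are
$$g_{t,i}=p_td_{t,i}-c_{t,i},\qquad \bar g_{t,i}(c,p)=p\,\bar d_{t,i}(c,p)-c.$$
Both lie in $[-1,1]$. The regret is
$$R_T=\sup_{c\in[0,1]^n,\;p\in[0,1]}\ \sum_{t,i}\bar g_{t,i}(c_i,p)-\mathbb E\sum_{t,i}g_{t,i}.$$
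With *separate prices*, both the firm and the benchmark may use a different price in each market.

**Assumptions.** As in [8], demands are *monotonic* if each $\bar d_{t,i}$ is non-decreasing in $c$ and non-increasing in $p$. They are *cost-concave* if each $\bar d_{t,i}$ is concave in $c$ and non-increasing in $p$. We study a third class.

**Assumption 1 (Price-concave demands).** The demands are monotonic, and $p\mapsto p\,\bar d_{t,i}(c,p)$ is concave on $[0,1]$ for all $t,i,c$.

For a set $\mathcal C$ of $M$ costs, let $R_T(\mathcal C)$ be the regret when the supremum is restricted to $c\in\mathcal C^n$. Rounding costs upward shows that
$$R_T\le R_T(\mathcal C_M)+nT/M,\qquad\text{where }\mathcal C_M=\{1/M,2/M,\dots,1\}.\tag{1}$$
This is the only use our upper bounds make of monotonicity in $c$.

In lower bounds we describe a market by its revenue $pd\in[0,p]$, and set $d=1$ when $p=0$. A concave expected revenue that vanishes at $0$ automatically gives a demand that is non-increasing in $p$.

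## 3 Targeted marketing with a common price

We describe the algorithm in Section 3.1, analyze it in Section 3.2, and prove the matching lower bound in Section 3.3.

### 3.1 Algorithm for a common price

The parameters are a set $\mathcal C$ of $M$ costs, a learning rate $\eta>0$, and integers $K\ge2$ and $r\ge1$. Let $\mathcal P=\{0,1/K,\dots,1-1/K\}$. Let $\operatorname{clip}$ denote truncation to $[-\frac1{2\eta},\frac1{2\eta}]$.

**Algorithm 1.** Start with scores $S_{1,i}=0$ on $\mathcal C\times\mathcal P$ for each market $i$. In round $t$:

1. Compute
$$Z_{t,i}(p)=\sum_{c\in\mathcal C}e^{\eta S_{t,i}(c,p)},\qquad u_{t,i}(c\mid p)=\frac{e^{\eta S_{t,i}(c,p)}}{Z_{t,i}(p)},\qquad u_{t,0}(p)\propto\prod_{i=1}^nZ_{t,i}(p)^{1/n}.$$
2. With probability $1/K$, draw the action uniformly from $\mathcal C^n\times\mathcal P$. Otherwise draw $p_t\sim u_{t,0}$ and then each $c_{t,i}\sim u_{t,i}(\cdot\mid p_t)$.
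3. Observe the demands and form $\hat g_{t,i}$ and $v_{t,i}$ by (4) below.
4. Set $S_{t+1,i}=S_{t,i}+\hat h_{t,i}$, where $\hat h_{t,i}=\operatorname{clip}(\hat g_{t,i})+\eta v_{t,i}$.

Write $u_{t,i}(c,p)=u_{t,0}(p)\,u_{t,i}(c\mid p)$. The pair $(c_{t,i},p_t)$ has law
$$q_{t,i}=\Big(1-\frac1K\Big)u_{t,i}+\frac1{K^2M}.\tag{2}$$

**Blocks.** Fix $t,i,c$ and put $w(p)=q_{t,i}(c,p)$. Define
$$\Psi(p)=\frac{w(\{y\in\mathcal P:y\le p\})}{w(\mathcal P)}+\frac{\log(1/(1-p))}{\log K}\in(0,2].$$
Group the prices by the value of $\lceil r\Psi(p)\rceil$, and split off the smallest price of each group as a singleton. This partitions $\mathcal P$ into at most $4r$ *blocks* of consecutive prices.

Both terms of $\Psi$ are increasing, so each varies by at most $1/r$ within a group. Using $1-e^{-x}\le x$, every block $I$ with more than one price therefore satisfies
$$w(I)\le\frac{w(\mathcal P)}r,\qquad \max I-y\le(1-y)\frac{\log K}r\quad\text{for all }y\in I.\tag{3}$$

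**Profit estimates.** For $p$ in block $I$, let $I_p=\{y\in I:y\le p\}$. With $\phi(y)=(1,y)^\top$, set
$$\Sigma_p=\sum_{y\in I_p}w(y)\phi(y)\phi(y)^\top,\qquad k(p,y)=\phi(p)^\top\Sigma_p^{+}\phi(y)\,\mathbb 1[y\in I_p].$$
Here $\Sigma_p^+$ is the pseudoinverse. It is a true inverse unless $p=\min I$, in which case $k(p,p)=1/w(p)$. Define
$$\hat g_{t,i}(c,p)=g_{t,i}\,\mathbb 1[c_{t,i}=c]\,k(p,p_t),\qquad v_{t,i}(c,p)=k(p,p).\tag{4}$$
The matrices $\Sigma_p$ are running sums, so a round takes $O(nKM)$ arithmetic operations.

### 3.2 Regret upper bound for a common price

**Theorem 1.** *Suppose Assumption 1 holds and $M\le T$. With $r=\lceil(T/M)^{1/5}\rceil$, $K=2r^2$ and $\eta=1/(16\sqrt{MrT})$, Algorithm 1 satisfies*
$$R_T(\mathcal C)=O\big(nM^{2/5}T^{3/5}\log^{3/2}T\big).$$
*Taking $\mathcal C=\mathcal C_M$ with $M=\lceil T^{2/7}\rceil$ gives $R_T=O(nT^{5/7}\log^{3/2}T)$.*

**Proof of Theorem 1.** Let $\Lambda=2+2\log(K^3M)$.

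**Step 1. [Three properties suffice]** We first isolate what the update needs from the estimates.

**Lemma 3.1.** *Let $8\eta^2K^2M\le1$. Suppose an algorithm maintains scores by lines 1 and 4, with $q_{t,i}$ defined by (2) and $v_{t,i}$ determined before round $t$. Suppose that, for some $\Delta,V\ge0$ and all $t,i$:*

- *(a) $\mathbb E_t\hat g_{t,i}\ge\bar g_{t,i}$ on $\mathcal C\times\mathcal P$;*
- *(b) $\mathbb E_t\hat g_{t,i}^2\le v_{t,i}\le4K^2M$ on $\mathcal C\times\mathcal P$, and $\langle q_{t,i},v_{t,i}\rangle\le V$;*
- *(c) $\langle q_{t,i},\mathbb E_t\hat g_{t,i}\rangle\le\mathbb E_tg_{t,i}+\Delta$.*

*Then*
$$R_T(\mathcal C)\le\frac{n\log(KM)}\eta+nT\Big(9\eta V+2\Delta+\frac5K\Big).$$

*Proof.* We omit the subscripts $t,i$ where they are clear. For real $z$ we have $|z-\operatorname{clip}z|\le\eta z^2/2$. Also $\eta^2v\le1/2$. Hence
$$\bar g\le\mathbb E_t\hat h\le\mathbb E_t\hat g+\tfrac32\eta v,\qquad |\eta\hat h|\le1,\qquad\mathbb E_t\hat h^2\le2v+2\eta^2v^2\le3v.\tag{5}$$

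Consider the potential $W_t=\sum_p\prod_iZ_{t,i}(p)^{1/n}$, so that $W_1=KM$. By the AM–GM inequality and the bound $e^z\le1+z+z^2$ for $|z|\le1$,
$$\frac{W_{t+1}}{W_t}=\sum_pu_{t,0}(p)\prod_i\Big(\sum_cu_{t,i}(c\mid p)e^{\eta\hat h_{t,i}(c,p)}\Big)^{1/n}\le1+\frac1n\sum_i\big\langle u_{t,i},\,\eta\hat h_{t,i}+\eta^2\hat h_{t,i}^2\big\rangle.$$
For any $(c^\star,p^\star)\in\mathcal C^n\times\mathcal P$, we have $\log W_{T+1}\ge\frac\eta n\sum_{t,i}\hat h_{t,i}(c_i^\star,p^\star)$. Taking logarithms and expectations, and applying (5), gives
$$\sum_{t,i}\bar g_{t,i}(c_i^\star,p^\star)\le\frac{n\log(KM)}\eta+\sum_{t,i}\mathbb E\Big[\langle u,\mathbb E_t\hat g\rangle+\tfrac92\eta\langle u,v\rangle\Big].$$

Since $u\le2q$, we have $\langle u,v\rangle\le2V$. Property (a) gives $\mathbb E_t\hat g\ge-1$, so (2) and (c) yield
$$\langle u,\mathbb E_t\hat g\rangle\le\frac{\mathbb E_tg+\Delta+1/K}{1-1/K}\le\mathbb E_tg+2\Delta+\frac4K.$$
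Finally, rounding the benchmark price down to $\mathcal P$ loses at most $1/K$ per market and round. ∎

We now verify (a)–(c) for the estimates (4). Fix $t,i,c$, and write $f(p)=\bar g_{t,i}(c,p)$ and $v(p)=v_{t,i}(c,p)$. Then
$$\mathbb E_t\hat g_{t,i}(c,p)=(Af)(p),\qquad\text{where }(Af)(p):=\sum_{y\in I_p}w(y)k(p,y)f(y).$$
This is the value at $p$ of a $w$-weighted least-squares line fitted to $f$ on $I_p$. In particular, $A$ is linear and leaves affine functions unchanged on each block.

**Step 2. [Optimism]** Let $e$ be the residual of this fit, so that $e(p)=f(p)-(Af)(p)$. It is concave, and it is $w$-orthogonal on $I_p$ to every affine function.

Suppose $e(p)>0$. By concavity, the prices of $I_p$ at which $e>0$ are exactly those from some $z\in I_p$ onward. Every term of
$$\sum_{y\in I_p}w(y)\,e(y)\Big(y-z+\frac1{2K}\Big)$$
is then nonnegative, and the term $y=p$ is positive. This contradicts orthogonality. Hence $Af\ge f$, which is (a).

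**Step 3. [Second moment]** Since $|g_{t,i}|\le1$,
$$\mathbb E_t\hat g_{t,i}(c,p)^2\le\sum_yw(y)k(p,y)^2=\phi(p)^\top\Sigma_p^+\Sigma_p\Sigma_p^+\phi(p)=v(p).\tag{6}$$
Keeping only the term $y=p$ of the sum shows that $w(p)v(p)\le1$. Thus $v(p)\le K^2M$.

If $p$ is at least the third price in its block and $p^-$ is its predecessor, the matrix determinant lemma gives
$$w(p)v(p)=1-\frac{\det\Sigma_{p^-}}{\det\Sigma_p}\le\log\frac{\det\Sigma_p}{\det\Sigma_{p^-}}.$$
Moreover, $\det\Sigma_p=\sum_{y<y'}w(y)w(y')(y-y')^2$, summed over pairs in $I_p$. From the second price of the block onward, this lies in $[(K^3M)^{-2},1]$. Bounding the first two terms by $1$ each and telescoping the rest, we get
$$\sum_{p\in I}w(p)v(p)\le\Lambda\quad\text{for every block }I.\tag{7}$$
Summing over blocks and costs proves (b) with $V=4rM\Lambda$.

**Step 4. [Average bias]** By concavity, for $p\in\mathcal P\cup\{1\}$ we can write
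$$f(p)=f(0)+s_0p-\sum_{y\in\mathcal P}\kappa(y)(p-y)_+,$$
where $\kappa\ge0$, $\kappa(0)=0$ and $s_0=\bar d_{t,i}(c,1/K)\le1$. Since $f(1)\ge f(0)$,
$$\sum_y\kappa(y)(1-y)\le1.$$

On a block $I$, the terms with $y\notin I$ are affine. So on $I$, the function $f$ is within
$$\delta_I=\sum_{y\in I}\kappa(y)(\max I-y)$$
of an affine function. Singletons have $\delta_I=0$, and (3) gives $\sum_I\delta_I\le(\log K)/r$.

Because $A$ preserves affine functions, Cauchy–Schwarz and (6) give, for $p\in I$,
$$(Af-f)(p)\le\delta_I\Big(1+\sum_yw(y)|k(p,y)|\Big)\le\delta_I\Big(1+\sqrt{w(I)v(p)}\Big).$$
Applying Cauchy–Schwarz again, and then (7) and (3),
$$\sum_pw(p)(Af-f)(p)\le\sum_I\delta_I\,w(I)\big(1+\sqrt\Lambda\big)\le w(\mathcal P)\,\frac{2\sqrt\Lambda\log K}{r^2}.$$
The masses $w(\mathcal P)$ sum to $1$ over $c$, and $\mathbb E_tg_{t,i}=\langle q_{t,i},\bar g_{t,i}\rangle$. So (c) holds with $\Delta=2\sqrt\Lambda\,(\log K)/r^2$.

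**Step 5. [Wrap up]** The stated parameters give $8\eta^2K^2M=r^3/(8T)\le1$ and $\Lambda=O(\log T)$. By Lemma 3.1,
$$R_T(\mathcal C)=O\Big(n\sqrt{MrT}\log T+\frac{nT\log^{3/2}T}{r^2}\Big)=O\big(nM^{2/5}T^{3/5}\log^{3/2}T\big).$$
The second claim follows from (1). ∎

### 3.3 Lower bound for a common price

**Theorem 2.** *For every $n\ge2$ and every algorithm, some stationary environment satisfying Assumption 1 forces*
$$R_T=\Omega\Big(T^{5/7}\max\Big\{1,\ \frac n{\log^{5/2}(nT)}\Big\}\Big).$$

**Proof strategy.** We build environments in which the firm must search for a biased coin. All coins take values $\pm1$. The next lemma is the standard argument of [3].

**Lemma 3.2.** *Among $N_0\ge2$ coins, a uniformly random one has mean $\beta\in(0,\frac12]$ and the others are fair. If $\beta^2T\le N_0/8$, then any strategy that tosses one coin per round for $T$ rounds tosses fair coins at least $T/4$ times in expectation.*

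*Proof.* The KL divergence from a fair toss to a biased one is $-\frac12\log(1-\beta^2)\le\beta^2$. Let $T_a$ count the tosses of coin $a$. Write $\mathbb E_a$ for expectation when $a$ is biased and $\mathbb E_0$ when no coin is. The chain rule and Pinsker's inequality give
$$\mathbb E_aT_a\le\mathbb E_0T_a+T\sqrt{\beta^2\,\mathbb E_0T_a/2}.$$
By Jensen's inequality, the average over $a$ is at most $T/N_0+T\sqrt{\beta^2T/(2N_0)}\le3T/4$. ∎

**Environments.** For an integer $J\ge1$, put
$$M=80J^2,\qquad\epsilon=\frac1{640J^2},\qquad\beta=16\epsilon.$$
Cut $[\frac12,1]$ into $J$ equal *cells* with midpoints $y_1,\dots,y_J$. Let $j(p)$ be the index of a cell containing $p$, with $j(p)=1$ for $p<\frac12$. The *level* of a cost $c$ is $m(c)=\min\{\lfloor c/\epsilon\rfloor,M-1\}$. Define
$$a(p)=\min\Big\{\frac p2,\frac{3-p^2}{16}\Big\},\qquad\psi(p)=\sin^2\!\big(2\pi J(p-\tfrac12)\big)\,\mathbb 1[p\ge\tfrac12].$$

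A *pair* of markets is specified by bits $B_{j,m}\in\{0,1\}$, one for each cell and level.

- The first market has revenue
$$a(p)+\min\{\epsilon\,m(c),\,p/4\}+\psi(p)\,\xi/16,$$
where $\xi$ is a fresh toss of a coin with mean $\beta B_{j(p),m(c)}$.
- The second market has the deterministic revenue $p\sqrt c/2$.

**Lemma 3.3.** *Both markets satisfy Assumption 1. At price $p$ and first-market cost $c$, the pair's expected profit is at most $\frac3{16}+\epsilon B_{j(p),m(c)}$. Equality holds at price $y_j$ with costs $\epsilon m$ and $y_j^2/16$, for every cell $j$ and level $m$.*

*Proof.* The second market clearly satisfies the assumption. For the first, note that $\psi(p)>0$ implies $p\ge\frac12$ and $a(p)\ge\frac18$, so the revenue lies in $[0,p]$. Its mean is
$$\min\Big\{\frac p2,\ \frac{3-p^2}{16}+\epsilon B_{j(p),m(c)}\psi(p)\Big\}+\min\{\epsilon\,m(c),\,p/4\}.$$

Both $\psi$ and $\psi'$ vanish at the cell boundaries, and $\epsilon\psi''\le8\pi^2J^2\epsilon\le\frac18$ inside the cells. So the mean is concave in $p$.

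For $p\ge\frac12$ we have $\epsilon M\le p/4$. Raising the level by one then adds $\epsilon$ to the last term and removes at most $\epsilon$ from the first. For $p<\frac12$ the first term does not depend on $c$. So the mean is non-decreasing in $c$.

The first market's profit is at most $(3-p^2)/16+\epsilon B_{j(p),m(c)}$. The second market's profit at cost $c'$ is $p^2/16-(\sqrt{c'}-p/4)^2$. Adding the two gives the bound, and $\psi(y_j)=1$ gives the equality case. ∎

**Proof of Theorem 2.** Take $J=\lceil T^{1/7}\rceil$. Use one pair, in which a single uniformly random bit equals $1$, and give all other markets zero revenue.

Each observation is a known function of the action and one toss of one of $JM$ coins. Also, $\beta^2T\le J^3/1600\le JM/8$. By Lemma 3.3, each round spent on a fair coin costs at least $\epsilon$. Lemma 3.2 gives average regret at least $\epsilon T/4=\Omega(T^{5/7})$.

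Appendix A uses $\lfloor n/2\rfloor$ pairs to obtain the second term of the maximum. ∎

## 4 Targeted marketing with separate prices

With separate prices the firm can run one algorithm per market. For the upper bound we therefore take $n=1$ and drop the index $i$. That bound is the cost-concave result of [8] with the roles of price and cost exchanged. We prove it because Lemma 3.1 makes the proof short, and because Section 5 needs the dependence on $M$.

### 4.1 Algorithm for separate prices

**Kernel.** Fix $t$ and $c$. Put $w(x)=q_t(c,x)$ and $\mu=\sum_xw(x)\,x/w(\mathcal P)$. For $x\in\mathcal P$, let $\nu_x$ be the uniform distribution between $x$ and $\mu$, which is a point mass if $x=\mu$. Let $\pi=\sum_xw(x)\nu_x$, and let $k(x,\cdot)$ be the density of $\nu_x$ with respect to $\pi$.

For $x\ne\mu$, put $\lambda(x)=w(x)/|x-\mu|$. Define
$$\rho(x)=\frac{\lambda(x)}{\sum_{y\ge x}\lambda(y)}\ \text{ if }x>\mu,\qquad\rho(x)=\frac{\lambda(x)}{\sum_{y\le x}\lambda(y)}\ \text{ if }x<\mu,\qquad\rho(\mu)=1.$$

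**Algorithm 2.** Run Algorithm 1 with two changes.

1. Draw $(c_t,x_t)\sim q_t$ and post a price $p_t\sim\nu_{x_t}$, using the kernel of the cost $c_t$.
2. Replace (4) by
$$\hat g_t(c,x)=g_t\,\mathbb 1[c_t=c]\Big(2k(x,p_t)-\frac1{w(\mathcal P)}\Big),\qquad v_t(c,x)=\frac{4\rho(x)}{w(x)}.$$

### 4.2 Regret upper bound for separate prices

**Theorem 3.** *Suppose Assumption 1 holds, $n=1$ and $M\le T$. With $K=\lceil\sqrt T\rceil$ and $\eta=1/(6\sqrt{MT})$, Algorithm 2 satisfies $R_T(\mathcal C)=O(\sqrt{MT}\log T)$. Consequently, $n$ markets with separate prices admit regret $O(nT^{2/3}\log T)$.*

**Proof of Theorem 3.** We check the conditions of Lemma 3.1. Fix $t,c$ and let $f=\bar g_t(c,\cdot)$.

**Step 1. [Optimism and bias]** We have
$$\mathbb E_t\hat g_t(c,x)=2\int f\,d\nu_x-\frac1{w(\mathcal P)}\int f\,d\pi.$$
By concavity, the first term is at least $f(x)+f(\mu)$. The distribution $\pi/w(\mathcal P)$ has mean $\mu$, so the subtracted term is at most $f(\mu)$. This proves (a).

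Also, $\sum_xw(x)\,\mathbb E_t\hat g_t(c,x)=\int f\,d\pi$. These quantities sum over $c$ to $\mathbb E_tg_t$, so (c) holds with $\Delta=0$.

**Step 2. [Second moment]** For $x>\mu$, the density of $\pi$ on $(\mu,x)$ is at least $\sum_{y\ge x}\lambda(y)$. Hence $k(x,\cdot)\le\rho(x)/w(x)$, and the same bound holds for $x\le\mu$. Since $\int k(x,\cdot)\,d\pi=1$, expanding the square gives
$$\mathbb E_t\hat g_t(c,x)^2\le4\int k(x,\cdot)^2\,d\pi\le v_t(c,x)\le4K^2M.$$

To sum $\rho$ over $x>\mu$, bound the terms nearest to and farthest from $\mu$ by $1$. Every other term is at most $\log\big(\sum_{y\ge x}\lambda(y)\big/\sum_{y>x}\lambda(y)\big)$, and all the sums appearing here lie in $[1/(K^2M),K]$. Telescoping gives a total of at most $2+\log(K^3M)$. The side $x<\mu$ is symmetric. Thus $\sum_xw(x)v_t(c,x)\le10\Lambda$, and (b) holds with $V=10M\Lambda$.

**Step 3. [Wrap up]** Since $8\eta^2K^2M\le1$, Lemma 3.1 gives the first claim. For the second, take $M=\lceil T^{1/3}\rceil$ in (1) and sum over markets. ∎

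### 4.3 Lower bound under both concavity assumptions

The $T^{2/3}$ lower bound of [8] uses revenue curves that are not concave, so it does not apply here. One might hope that concavity in each variable gives regret $\sqrt T$. The next theorem rules this out.

**Theorem 4.** *For every $n\ge1$, with either a common price or separate prices, every algorithm has regret $\Omega(nT^{2/3})$ in some stationary environment that is both price-concave and cost-concave.*

*Proof.* Use the cells of Section 3.3 with $J=8\lceil T^{1/3}\rceil$. Their width is $\sigma=1/(2J)\le\frac1{16}$. Put $\epsilon=\sigma/8000$ and
$$H(z)=\sqrt{z^2+\sigma^2}-\sigma,\qquad F(c,p)=\tfrac14+c-\tfrac12H(c-p/8).$$
The function $F$ is concave, with $F\ge\frac3{16}$ and $\partial_cF\ge\frac12$.

Let $\chi(z)=\cos^2(\pi z)\,\mathbb 1[|z|\le\frac12]$. It is continuously differentiable, with $|\chi'|\le\pi$ and piecewise $|\chi''|\le20$. Define the bumps
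$$\chi_j(c,p)=\chi\Big(\frac{c-y_j/8}\sigma\Big)\,\chi\Big(\frac{p-y_j}\sigma\Big).$$
Take one coin per cell. A uniformly random coin $j^\star$ has mean $16\epsilon$, and the others are fair. A market's revenue is
$$\min\big\{p,\ F(c,p)+\chi_{j(p)}(c,p)\,\xi/16\big\},$$
where $\xi$ is a toss of coin $j(p)$. On the support of a bump we have $F+\frac1{16}<\frac12\le p$, so the mean revenue is $\min\{p,F+\epsilon\chi_{j^\star}\}$.

On that support $|c-p/8|\le\sigma$, so $H''\ge1/(3\sigma)$ there. Thus $\partial_c^2F$ and $\partial_p^2F$ are at most $-1/(384\sigma)$, while the bump adds at most $20\epsilon/\sigma^2=1/(400\sigma)$ to either. The bump also changes $\partial_cF$ by less than $\frac12$. Hence the environment is price-concave and cost-concave.

A market's expected profit is at most $\frac14+\epsilon\,\mathbb 1[j(p)=j^\star]$, with equality at $(y_{j^\star}/8,\,y_{j^\star})$. Also $(16\epsilon)^2T\le J/8$.

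For a common price, let all markets share $j^\star$ and $\xi$, and apply Lemma 3.2. For separate prices, make the markets independent and apply the lemma to each, treating the others as internal randomness. In both cases the regret is at least $n\epsilon T/4=\Omega(nT^{2/3})$. ∎

## 5 A variation: profit-maximizing A/B tests

In this variation from [8], the firm posts a price and assigns each market one of $M$ alternatives, each with a cost in $[0,1]$. The benchmark is the best fixed price and assignment. We assume that, under each alternative, expected demand is non-increasing in the price and expected revenue is concave in the price.

With separate prices, Theorem 3 gives regret $O(n\sqrt{MT}\log T)$. With a common price, the naive way to get regret of order $\sqrt T$ is to treat all $M^n$ assignments as unrelated. Over long horizons this is optimal, even though the firm observes each market individually.

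**Theorem 5.** *Let $2\le M\le T$, and suppose the price is common.*

1. *Regret $O\big(n\min\{M^{2/5}T^{3/5},\sqrt{M^nT}\}\log^{3/2}T\big)$ is achievable.*
2. *For $n=2$, every algorithm has regret $\Omega\big(\min\{M^{2/5}T^{3/5},M\sqrt T\}\big)$ in some stationary environment.*
3. *There is an absolute constant $C$ such that, for all $n$ and all $T\ge(CMn)^{5n}$, every algorithm has regret $\Omega(n\sqrt{M^nT})$ in some stationary environment.*

The proof is in Appendix B. At the threshold in part 3, $\log T=O(n\log(Mn))$. So no algorithm has regret $\operatorname{poly}(n,M,\log T)\sqrt T$, even with two alternatives.

## 6 Conclusion

When revenue is concave in the price, requiring a common price raises the minimax regret from $\widetilde\Theta(nT^{2/3})$ to $\widetilde\Theta(nT^{5/7})$. The cause is that re-optimizing advertising in one market can offset the curvature of another. With finitely many marketing alternatives, the same effect makes the coefficient of $\sqrt T$ exponential in the number of markets.

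We have not determined the logarithmic factors. The exact rate for A/B tests with $n\ge3$, at horizons below the threshold of Theorem 5, also remains open.

## Appendix A. Proof omitted from Section 3

We prove the bound $\Omega(nT^{5/7}/\log^{5/2}(nT))$ of Theorem 2. Put
$$N=\lfloor n/2\rfloor,\qquad L=\lceil\log_2(10nT)\rceil,\qquad J=20L\lceil T^{1/7}\rceil,\qquad\tau=10T/J\le T/2,$$
and define $M,\epsilon,\beta$ as in Section 3.3. If $N<32L\log(10J)$, then $n=O(L^2)$ and the bound $\Omega(T^{5/7})$ already suffices. So assume $N\ge32L\log(10J)$.

Use $N$ pairs with bits $B^i_{j,m}$ and independent tosses. A leftover market has zero revenue. Let $X_j=\sum_{i=1}^N\max_mB^i_{j,m}$. By Lemma 3.3,
$$R_T\ge\epsilon\,\mathbb E\sum_t\Big(\max_jX_j-X_{j(p_t)}\Big).\tag{8}$$

**Priors.** For each integer $l$ with $|l|\le L$, give weight $\omega_l=2^{1-2L}\binom{2L}{L+l}$ to the point $\theta=2l^2/M\in[0,1]$. The even $l$ define a probability distribution $\mu_0$, and the odd $l$ define a probability distribution $\mu_1$. A finite difference of order $2L$ annihilates polynomials of lower degree. So $\mu_0$ and $\mu_1$ have equal moments of every order below $L$.

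Independently for each pair $i$ and cell $j$, draw $\theta$ and fill the row $(B^i_{j,m})_m$ with independent Bernoulli($\theta$) bits. Under $\mathbb P_0$, every $\theta$ comes from $\mu_0$. Under $\mathbb P_j$, the rows of cell $j$ use $\mu_1$ instead.

Since $\omega_l\le\omega_0$ and $\omega_0\ge1/\sqrt L$, the probabilities of an all-zero row satisfy
$$\int(1-\theta)^Md\mu_0-\int(1-\theta)^Md\mu_1\ge\omega_0\Big(1-\sum_{l\text{ odd}}e^{-2l^2}\Big)\ge\frac1{2\sqrt L}.$$
Apply Hoeffding's inequality with one-sided deviation $N/(8\sqrt L)$ to each cell. This gives
$$\mathbb P_j\Big(X_j\ge X_{j'}+\frac N{4\sqrt L}\ \text{ for all }j'\ne j\Big)\ge1-Je^{-N/(32L)}\ge0.9.\tag{9}$$

Let $T_j$ count the rounds with $j(p_t)=j$.

**Lemma A.1.** *For every $j$, we have $\mathbb P_j(T_j\le\tau)\ge\mathbb P_0(T_j\le\tau)-0.2$.*

*Proof.* We simulate the interaction while reading few bits of cell $j$, and then show that so few bits cannot distinguish the priors.

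*The simulation.* Let $\delta=1/(70L)$ and $\ell=\lfloor\delta^2/\beta^2\rfloor$. By Pinsker's inequality, $\ell$ fair tosses and $\ell$ tosses of mean $\beta$ are within total variation distance $\delta$. So the law of the first $\ell$ tosses of a coin with bit $B$ can be written as $(1-\delta)Q+\delta Q_B$, where $Q$ does not depend on $B$.

Mark each coin of cell $j$ independently with probability $\delta$.

- For a marked coin, read its bit and draw its first $\ell$ tosses from $Q_B$.
- For an unmarked coin, draw its first $\ell$ tosses from $Q$. Read its bit only if it is tossed more than $\ell$ times.

Later tosses, and all other cells, are generated from their true laws. This reproduces the interaction exactly.

Stop with output $0$ if some pair has more than $2\delta M$ marks, or just before $T_j$ would exceed $\tau$. Otherwise output $1$ after round $T$. Since $\delta M\ge450L$, the Chernoff bound shows that too many marks occur with probability at most $Ne^{-\delta M/3}\le0.1$.

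In each pair, the number of unmarked bits read is at most $\tau\beta^2/\delta^2$. This is at most $\delta M$, because $J^7\ge27L^3T$. So at most $s=\lfloor3\delta M\rfloor$ bits are read per pair.

*Comparing the priors.* Given $\theta$, the bits read from a row are i.i.d., however their positions are chosen. The output is therefore a fixed randomized function of $N$ independent strings. Each string has law $\int\mathrm{Ber}(\theta)^{\otimes s}d\mu_0$ under $\mathbb P_0$, and $\int\mathrm{Ber}(\theta)^{\otimes s}d\mu_1$ under $\mathbb P_j$.

Expand $\mathrm{Ber}(\theta)^{\otimes s}$ in powers of $\theta$. The coefficient of $\theta^l$ is a signed measure of $\ell_1$-norm at most $\binom sl2^l$. The terms with $l<L$ agree under the two priors. Since $\theta\le2L^2/M$, the two string laws are within total variation distance
$$\frac12\sum_{l\ge L}\binom sl\Big(\frac{4L^2}M\Big)^l\le\frac12\sum_{l\ge L}(12e\delta L)^l\le2^{-L}.$$
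So the probability of output $1$ differs by at most $N2^{-L}\le0.1$ between the priors. Hence
$$\mathbb P_j(T_j\le\tau)\ge\mathbb P_j(\text{output }1)\ge\mathbb P_0(\text{output }1)-0.1\ge\mathbb P_0(T_j\le\tau)-0.2.\qquad∎$$

Choose $j$ with $\mathbb E_0T_j\le T/J$. Markov's inequality and Lemma A.1 give $\mathbb P_j(T_j\le\tau)\ge0.7$. So with $\mathbb P_j$-probability at least $0.6$, the event in (9) holds and at least $T/2$ rounds are spent outside cell $j$. By (8), the average regret under $\mathbb P_j$ is at least
$$0.6\cdot\frac T2\cdot\frac{\epsilon N}{4\sqrt L}=\Omega\Big(\frac{nT^{5/7}}{L^{5/2}}\Big).$$
Some fixed choice of the bits attains at least this average. ∎

## Appendix B. Details omitted from Section 5

We prove the three parts of Theorem 5. In both lower bounds, all alternatives have zero cost.

**Part 1.** The bounds on $R_T(\mathcal C)$ in Theorems 1 and 3 use no relation between different elements of $\mathcal C$, so they apply to alternatives. Theorem 1 gives the first term.

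For the second term we may assume $M^n\le T$, since the regret never exceeds $2nT$. Average the demands and costs over the markets. This gives a single market with $M^n$ alternatives and concave revenue. Apply Theorem 3 and multiply by $n$.

**Part 2.** Put
$$J=\min\big\{M,\lfloor(T/M)^{1/5}\rfloor\big\},\qquad\epsilon=\frac1{640}\sqrt{\frac{JM}T}\le\frac1{640J^2},$$
and use the cells and the functions $a,\psi$ of Section 3.3. Take $JM$ coins, of which a uniformly random one has mean $16\epsilon$ and the others are fair.

- In the first market, alternative $m$ has revenue $a(p)+\psi(p)\xi/16$, where $\xi$ is a toss of coin $(j(p),m)$. Its mean is concave, as in Lemma 3.3.
- In the second market, alternative $j\le J$ has the concave revenue $\min\{p,(1+2y_jp-y_j^2)/16\}$. This is at most $(1+p^2)/16$, with equality at $p=y_j$. The other alternatives have zero revenue.

The optimal profit is $\frac14+\epsilon$, while any action that tosses a fair coin earns at most $\frac14$ in expectation. Lemma 3.2 gives regret at least $\epsilon T/4=\Omega(\sqrt{JMT})$, which is the claim.

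**Part 3.** We make all $M^n$ assignments equally good, each at its own price, and then raise the revenue near one of these prices.

Fix a twice continuously differentiable function $\operatorname{saw}$ of period $1$, with $\operatorname{saw}(x)=x$ for $|x|\le\frac14$ and $|\operatorname{saw}|\le\frac12$. Let $C_0\ge16$ be an integer bounding $|\operatorname{saw}''|$. Put $b=2C_0Mn$, $h_i=b^{-i}$ and $x=p-\frac12$. For $m\in[M]$ and $2\le i\le n$, define
$$G_{1,m}(x)=2mh_1x-m^2h_1^2,\qquad G_{i,m}(x)=2mh_ih_{i-1}\operatorname{saw}(x/h_{i-1})-m^2h_i^2.$$
For an assignment $\mathbf m\in[M]^n$, let
$$x_i=\sum_{l\le i}m_lh_l,\qquad F_i(x)=-x^2+\sum_{l\le i}G_{l,m_l}(x).$$

**Lemma B.1.** *For every assignment, $F_n\le0$ and $F_n(x_n)=0$.*

*Proof.* We have $F_1(x)=-(x-x_1)^2$. Suppose $F_i(x)=-(x-x_i)^2$ for some $i<n$.

If $|x-x_i|\le h_i/4$, then $h_i\operatorname{saw}(x/h_i)=x-x_i$, because $x_i/h_i$ is an integer. Completing the square gives $F_{i+1}(x)=-(x-x_{i+1})^2$.

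Otherwise $F_i(x)<-h_i^2/16$, and the remaining terms add at most
$$\sum_{l>i}Mh_lh_{l-1}\le2Mh_i^2/b\le h_i^2/16.$$
This proves $F_n\le0$. At $x=x_n$ the first case always applies, since $|x_n-x_i|\le2Mh_i/b\le h_i/4$. Hence $F_n(x_n)=0$. ∎

Let $f_{i,m}(x)=G_{i,m}(x)-x^2/n$, so that $\sum_if_{i,m_i}=F_n$. For $|x|\le\frac12$ we have $|f_{i,m}|\le\frac12$ and $f_{i,m}''\le2MC_0/b-2/n=-1/n$. The $M^n$ points $x_n(\mathbf m)$ are distinct multiples of $h_n$ in $[h_1,\frac1{16}]$.

Put $\epsilon=\frac1{80}\sqrt{M^n/T}$. Attach a coin to each of these points. A uniformly random coin has mean $16\epsilon$, and the others are fair. At price $p$, let $z$ be the point nearest to $x$, and let $\xi$ be one toss of its coin, shared by all markets. With $\chi$ as in Section 4.3, market $i$ under alternative $m$ has revenue
$$\min\Big\{p,\ \frac14+\frac{f_{i,m}(x)}4+\chi\Big(\frac{x-z}{h_n}\Big)\frac\xi{16}\Big\}.$$

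The second argument lies in $[\frac1{16},\frac7{16}]$, and $p>\frac12$ wherever the noise is nonzero. So taking the mean replaces the last term by a single bump of height $\epsilon$, centered at the point with the biased coin. The mean is concave provided $20\epsilon/h_n^2\le1/(4n)$. This condition reads $T\ge n^2M^nb^{4n}$, and it holds when $T\ge b^{5n}$.

By Lemma B.1, the optimal profit is $n/4+n\epsilon$, while any action that tosses a fair coin earns at most $n/4$ in expectation. Since $(16\epsilon)^2T\le M^n/8$, Lemma 3.2 gives
$$R_T\ge\frac{n\epsilon T}4=\frac{n\sqrt{M^nT}}{320}.$$
This proves part 3 with $C=2C_0$. ∎
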